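\documentclass[pra,10pt,aps,twocolumn,floatfix]{revtex4-1}

\usepackage{amsmath,amsfonts,amssymb,bbm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{{\mathbbm{1}}}
\newcommand{\ee}{{\mathbb{E}}}
\newcommand{\hh}{{\mathcal{H}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{A short proof of efficient tomography for matrix product states}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cramer \emph{et al.} showed that a state of $N$ qudits that is close to a matrix product state can be reconstructed in polynomial time from linearly many measurement settings, and that the result can be certified without assumptions on the laboratory state. We give an elementary and self-contained proof, in which the guarantee for each of their two schemes is one telescoping sum. For the scheme with unitary control, a single inequality covers truncation, statistical error and mixed inputs, so the postselected state never has to be controlled. For the scheme with local measurements, we observe that an operator on one block turns an injective matrix product state into two copies of itself. Moving this operator along the chain shows at once that the parent Hamiltonian has a unique ground state and gives an explicit lower bound on its gap.
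\end{abstract}

\maketitle

\section{Introduction}

A general state of $N$ quantum systems has exponentially many parameters, and determining them takes exponentially many measurements. Many states of interest in one dimension are much simpler. They are close to matrix product states (MPS) \cite{FNW,PVWC}, which have only linearly many parameters at fixed bond dimension.

Cramer \emph{et al.} \cite{Cramer}, combining Refs.~\cite{LLP,FGBS,CP}, showed that such states can be learned and certified efficiently. Their first scheme disentangles the chain one site at a time, reversing the sequential preparation of an MPS \cite{Schoen}. Their second scheme measures only local reductions, and certifies an estimate through the energy of its parent Hamiltonian.

The original analysis of the first scheme follows an accumulated error vector through repeated postselections. Analyses with explicit copy counts were given by Bakshi \emph{et al.} \cite{Bakshi}, by Lin, Chia and Hung \cite{LCH}, and by Caro, McHugh and Strelchuk \cite{CMS}. The last of these is the closest to ours. It preserves a rank bound along the chain, maintains a lower bound on the postselection probability, and calls a low-rank tomography routine that has to succeed at every step. The second scheme rests on two separate results. One is the uniqueness theorem for parent Hamiltonians, proved by induction from an intersection property of the tensors \cite{FNW,PVWC,Review}. The other is a gap estimate, which is informative only when neighbouring terms nearly commute. Gap bounds for these Hamiltonians are still being refined \cite{RMS}.

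Here we prove both guarantees with less. For the first scheme we keep the algorithm of Refs.~\cite{LLP,Cramer}, the unnormalized states of Refs.~\cite{Bakshi,CMS}, and the summation of discarded weights familiar from MPS compression \cite{VC,Oseledets}. We compare each step directly with a reduction of the \emph{input}, by an inequality that holds whatever the earlier gates were. There is then no invariant to maintain and no union bound, and a variance calculation replaces the tomography routine. For the second scheme we use a doubling argument that, to our knowledge, is new. Like the usual uniqueness proof it inverts an injective block, but it needs no canonical form and no induction, and it yields a gap bound as well.

\section{Results}

We consider a chain of $N$ qudits of dimension $d$ in an arbitrary, possibly mixed, state $\varrho$. The estimate is a unit vector $\ket\psi$, and its fidelity is $F=\bra\psi\varrho\ket\psi$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert--Schmidt and operator norms. The theorem of Ref.~\cite{Cramer} has one part for each scheme. We state them as (A) and (B), with explicit and somewhat stronger bounds, and prove them in the Methods.

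\subsection{Scheme with unitary control}

Fix a bond dimension $R$, and put
\begin{equation*}
\kappa=\lceil\log_dR\rceil+1,\qquad D=d^{\kappa-1},\qquad q=d^\kappa ,
\end{equation*}
so that $R\le D<dR$. We assume $N\ge\kappa$. There are $m=N-\kappa+1$ steps. Step $i$ chooses a unitary $U_i$ on the \emph{window} of sites $i,\dots,i+\kappa-1$ and keeps a subspace of dimension $r_i$, where $r_i=D$ for $i<m$ and $r_m=1$.

Suppose that $U_1,\dots,U_{i-1}$ have been chosen. Applying them and finding the first $i-1$ sites in $\ket0$ leaves the window in the unnormalized state
\begin{equation}\label{sigma}
\sigma_i=K_i\,\varrho_{\le i+\kappa-1}K_i^\dagger,\quad
K_i=\bra0^{\otimes(i-1)}U_{i-1}\cdots U_1 .
\end{equation}
Here $\varrho_{\le j}$ is the reduction of $\varrho$ to the first $j$ sites, and $K_1=\id$. Obtain a Hermitian estimate $\tilde\sigma_i$ of $\sigma_i$, and let $\Pi_i$ project onto its $r_i$ leading eigenvectors. Choose $U_i$ such that
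\begin{equation}\label{gate}
U_i\Pi_iU_i^\dagger=
\begin{cases}
\proj0\otimes\id, & i<m,\\
\proj0^{\otimes\kappa}, & i=m.
\end{cases}
\end{equation}
The output is $\ket\psi=U_1^\dagger\cdots U_m^\dagger\ket0^{\otimes N}$.

To test it, apply $U_m\cdots U_1$ to a fresh copy of $\varrho$ and read every site. Say that step $i<m$ fails if site $i$ does not read $0$, and that step $m$ fails if one of the last $\kappa$ sites does not. Let $\ell_i$ be the probability that step $i$ is the first to fail. Let $\tau_i$ be the sum of all but the $r_i$ largest eigenvalues of $\varrho_{\le i+\kappa-1}$, and put $\tau=\sum_i\tau_i$.

\medskip
\noindent\textbf{(A)} \emph{The output is an explicit MPS of bond dimension at most $D$. For every $\varrho$ and any estimates $\tilde\sigma_i$,}
\begin{align}
1-F&=\sum_{i=1}^m\ell_i, \label{sum}\\
\ell_i&\le\tau_i+\|\tilde\sigma_i-\sigma_i\|_1 . \label{loss}
\end{align}
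\emph{Using $q^2$ settings of single-site measurements after the gates $U_1,\dots,U_{i-1}$, and $t$ copies per setting, one obtains}
\begin{equation}\label{stat}
\ee\,\|\tilde\sigma_i-\sigma_i\|_1\le q/\sqrt t .
\end{equation}

Equation~(\ref{sum}) is the certificate, since its right-hand side is a directly observed failure rate. The other two equations give efficiency. For $0<\epsilon<1$, the choice $t=\lceil(Nq/\epsilon)^2\rceil$ yields
\begin{equation}\label{final}
\ee\,[1-F]\le\tau+\epsilon .
\end{equation}
This takes at most $Nq^2$ settings, at most $N$ gates per run, and $O(N^3q^4/\epsilon^2)$ copies, measured one at a time. The classical work is to average the outcomes and diagonalize $m$ matrices of size $q\times q$. Repeating the scheme $\lceil\log_2(2/\beta)\rceil$ times and keeping the output that tests best gives $1-F\le\tau+4\epsilon$ with probability at least $1-\beta$.

If $\varrho$ is any pure MPS of bond dimension at most $R$, then $\tau=0$. If it has fidelity at least $1-\delta$ with one, then $\tau\le N\delta$. For a pure input $\ket\phi$, Ref.~\cite{Cramer} expresses the accuracy as $\|\ket\phi-\ket\psi\|\le\sum_i\|e_i\|$, where $e_i$ is the error vector of step $i$. We recover this, up to the choice of a global phase, in the stronger form
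\begin{equation}\label{vector}
\|\ket\phi-\ket\psi\|^2\le\sum_i\|e_i\|^2 .
\end{equation}

\subsection{Scheme with local measurements: Certifying an estimate}

Now divide the chain into $n\ge2$ blocks of $k$ sites, and let $\ket\psi$ be an MPS estimate, obtained in any way. As in Ref.~\cite{Cramer}, we require the estimate to be \emph{injective}: in each block other than the first and the last, the products of its $k$ MPS matrices span the full matrix space. Nothing is required of $\varrho$.

Let $h_j$ project onto the kernel of the reduction of $\ket\psi$ to blocks $j$ and $j+1$. The parent Hamiltonian is $H=\sum_{j=1}^{n-1}h_j$, and $H\ket\psi=0$. Let $\mu$ be the smallest nonzero eigenvalue among the one-block reductions of $\ket\psi$.

\medskip
\noindent\textbf{(B)} \emph{With $\Delta=\mu/(2n-2)$,}
\begin{equation}\label{gap}
H\ge\Delta\,(\id-\proj\psi).
\end{equation}
\emph{Consequently, if $\tilde\varrho_j$ is a Hermitian estimate of the reduction $\varrho_j$ of $\varrho$ to blocks $j$ and $j+1$, with $\|\tilde\varrho_j-\varrho_j\|_1\le\epsilon_j$, then}
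\begin{equation}\label{cert}
F\ge1-\frac1\Delta\sum_{j=1}^{n-1}\big(\tr[h_j\tilde\varrho_j]+\epsilon_j\big).
\end{equation}
\emph{Both inequalities also hold with the constant $\Delta=1-\gamma$ of Ref.~\cite{Cramer}, recalled in the Methods, whenever it is positive.}
\medskip

The operators $h_j$ and the numbers $\mu$ and $\gamma$ come from contracting the MPS and diagonalizing matrices on at most three blocks. The data come from $O(nd^{4k})$ settings of single-site measurements, by Eq.~(\ref{stat}) with no gates and $q=d^{2k}$.

A good estimate also receives a good certificate. Indeed $h_j\le\id-\proj\psi$, so if $F\ge1-\delta$ and all $\epsilon_j\le\epsilon$, the right-hand side of Eq.~(\ref{cert}) is at least $1-2n^2(\delta+2\epsilon)/\mu$.

\subsection{An example}

The proof of (B) uses an operator on one block that maps $\ket\psi$ to $\ket\psi\otimes\ket\psi$. To see one, take the three-block state
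\begin{equation*}
\ket\psi=\sum_{a,b\in\{0,1\}}\sqrt{w_{ab}}\,\ket a\ket{ab}\ket b ,
\end{equation*}
where $w_{01}=w_{10}=\mu\in(0,\frac14]$ and $w_{00}=w_{11}=\frac12-\mu$. The operator on the middle block is
\begin{equation*}
\ket{ab}\mapsto\sum_{a',b'}\sqrt{\frac{w_{ab'}w_{a'b}}{w_{ab}}}\,\ket{ab'}\ket{b'}\ket{a'}\ket{a'b}.
\end{equation*}
It completes the block on its left to one copy of $\ket\psi$, and the block on its right to another. It depends on $\ket\psi$ and is never performed in the laboratory.

The example also shows that the dependence of $\Delta$ on $\mu$ is correct. Applying a Pauli $Z$ to the first block gives a state orthogonal to $\ket\psi$ with energy $1-(1-4\mu)^2\le8\mu$. As $\mu\to0$ we approach a GHZ state, whose phase is invisible to local reductions.

\subsection{Scheme with local measurements: Finding an estimate}

To find $\ket\psi$ from local data, Ref.~\cite{Cramer} proposes a thresholding iteration, supported by numerics and without a convergence proof. We do not analyse that iteration. We note instead that (B) gives a rigorous substitute when combined with a theorem of Aharonov, Arad and Irani \cite{AAI} (see also Ref.~\cite{SC}), which is used nowhere else in this paper. For fixed local dimension and fixed $R$, their algorithm takes a nearest-neighbour Hamiltonian on $n$ sites with terms of bounded norm. In time polynomial in $n$ and $1/\eta$, it returns an MPS of bond dimension $R$ whose energy is within $\eta$ of the least energy of such an MPS.

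Suppose that $\varrho=\proj\phi$ is an injective MPS of bond dimension $R$, and that the nonzero eigenvalues of its one- and two-block reductions are at least a known $\nu$. Its parent Hamiltonian $H$ has terms $h_j=(\id-\varrho_j/\nu)_+$, where $X_+$ is the positive part of $X$. From estimates of accuracy $\epsilon\le\nu$, form $\tilde h_j=(\id-\tilde\varrho_j/\nu)_+$. The map $X\mapsto X_+$ is the nearest-point projection onto a convex set in the norm $\|\cdot\|_2$, so $\|\tilde h_j-h_j\|\le\epsilon/\nu$.

Run the algorithm on $\sum_j\tilde h_j$ with $\eta=n\epsilon/\nu$. Its output has $\bra\psi H\ket\psi\le3n\epsilon/\nu$, and Eq.~(\ref{gap}) for $\ket\phi$ gives $1-F\le6n^2\epsilon/\nu^2$. For fixed $d$, $k$ and $R$, the total cost is therefore polynomial in $N$, $1/\nu$ and the inverse of the desired infidelity.

\section{Discussion}

Each guarantee comes from writing the error as a sum of differences between neighbouring positions. In (A) the differences are between survival probabilities. In (B) they are between doubling operators. Neither proof needs the laboratory state to be pure or close to an MPS.

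The proof of (A) also applies to a mixture of $M$ pure MPS of bond dimension $R'$. Take $R=MR'$ and treat the last step like the others, with $r_m=D$. All $\tau_i$ then vanish. On average, all but $\epsilon$ of the weight of $\varrho$ lies in a known $D$-dimensional space, which the circuit maps to the last $\kappa-1$ sites.

We have not optimized the polynomials. Our copy count has the cubic dependence on $N$ of Refs.~\cite{LCH,CMS}, but the routine used in Ref.~\cite{CMS} gives a smaller power of $D$. Any better estimator can be substituted into Eq.~(\ref{loss}). Competing with the best MPS up to an additive error, when $\varrho$ is far from all of them, is a different task, treated in Refs.~\cite{Bakshi,CC}. Finally, translation-invariant injective MPS have a gap independent of $n$ \cite{FNW}. Our bound $\mu/(2n-2)$ is weaker in that case, but it requires no translation invariance and suffices for efficient certification.

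\section{Methods}

An MPS of bond dimension at most $R$ is a vector
\begin{equation}\label{mps}
\ket\psi=\sum_{s_1,\dots,s_N}M_1[s_1]\cdots M_N[s_N]\,\ket{s_1\cdots s_N},
\end{equation}
where the matrices have at most $R$ rows and columns, $M_1[s]$ is a row and $M_N[s]$ is a column. Its reduction to any initial segment of the chain has rank at most $R$. We use the Schmidt decomposition, and the fact that among projectors $\Pi$ of rank $r$, the one onto $r$ leading eigenvectors of a Hermitian $X$ maximizes $\tr[\Pi X]$.

\subsection{Sequential disentangling}

\emph{The sum.} Let $p_i$ be the probability that steps $1,\dots,i-1$ of the test all succeed. Then $p_1=1$, $p_{m+1}=F$ and $\ell_i=p_i-p_{i+1}$, which proves Eq.~(\ref{sum}). The gates after $U_i$ do not touch sites $1,\dots,i$. Equations~(\ref{sigma}) and (\ref{gate}) therefore give $p_i=\tr\sigma_i$ and $p_{i+1}=\tr[\Pi_i\sigma_i]$.

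\emph{One step.} Split the spectral decomposition of $\varrho_{\le i+\kappa-1}$ as $A+B$, where $A$ has rank at most $r_i$, $B\ge0$ and $\tr B=\tau_i$. Let $\Pi$ be a projector of rank $r_i$ whose range contains that of $K_iAK_i^\dagger$. Since $\tr[\Pi\tilde\sigma_i]\le\tr[\Pi_i\tilde\sigma_i]$,
\begin{align*}
\ell_i&=\tr[(\id-\Pi)\sigma_i]+\tr[(\Pi-\Pi_i)\sigma_i]\\
&\le\tr[K_iBK_i^\dagger]+\tr[(\Pi-\Pi_i)(\sigma_i-\tilde\sigma_i)]\\
&\le\tau_i+\|\tilde\sigma_i-\sigma_i\|_1 .
\end{align*}
The last line uses $\|K_i\|\le1$ and $\|\Pi-\Pi_i\|\le1$. This proves Eq.~(\ref{loss}).

\emph{The estimate.} We use ordinary linear inversion. Let $W$ run over the $q^2$ tensor products of generalized Pauli operators $X^aZ^b$ on the window. They are unitary and satisfy $\tr[W^\dagger W']=q\,\delta_{WW'}$, so $\sigma_i=q^{-1}\sum_W\tr[W\sigma_i]W^\dagger$.

For a given $W$, apply $U_{i-1}\cdots U_1$ to a fresh copy. Read the first $i-1$ sites, and measure each site of the window in an eigenbasis of its factor of $W$. Record the product of the eigenvalues if the first $i-1$ sites all read $0$, and record zero otherwise. Conditioned on the earlier steps, the record has mean $\tr[W\sigma_i]$ and modulus at most one. The average $y_W$ of $t$ records thus has variance at most $1/t$.

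Let $\tilde\sigma_i$ be the Hermitian part of $q^{-1}\sum_Wy_WW^\dagger$. Taking the Hermitian part does not increase $\|\cdot\|_2$, so
\begin{equation*}
\|\tilde\sigma_i-\sigma_i\|_1^2\le q\|\tilde\sigma_i-\sigma_i\|_2^2\le\sum_W\big|y_W-\tr[W\sigma_i]\big|^2 .
\end{equation*}
The right-hand side has expectation at most $q^2/t$, which proves Eq.~(\ref{stat}).

\emph{The matrices.} As in Ref.~\cite{LLP}, put $M_{i+\kappa-1}[s]_{ab}=\bra{a,s}U_i^\dagger\ket{0,b}$, where $a$ and $b$ are strings of $\kappa-1$ digits. Applying $U_m^\dagger,\dots,U_1^\dagger$ in turn to $\ket0^{\otimes N}$ shows that the amplitude $\braket{s_1\cdots s_N}{\psi}$ equals
\begin{equation*}
\bra{s_1\cdots s_{\kappa-1}}M_\kappa[s_\kappa]\cdots M_N[s_N]\ket{0\cdots0}.
\end{equation*}
This has the form (\ref{mps}) with bond dimension $D$, where each of the first $\kappa-1$ matrices appends its digit to the bond index. The proof of (A) is complete.

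\emph{Consequences.} Suppose that $\bra\phi\varrho\ket\phi\ge1-\delta$ for an MPS $\ket\phi$ of bond dimension at most $R$. The support projector $P$ of its reduction to the first $i+\kappa-1$ sites has rank at most $r_i$, and $P\otimes\id\ge\proj\phi$. Hence $\tau_i\le\delta$.

With $t$ as in Eq.~(\ref{final}), Markov's inequality gives $\sum_i\|\tilde\sigma_i-\sigma_i\|_1\le2\epsilon$ with probability at least $1/2$. One of $\lceil\log_2(2/\beta)\rceil$ independent outputs therefore has $1-F\le\tau+2\epsilon$, except with probability $\beta/2$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(2/\beta))$ tests of each output determine all their fidelities to within $\epsilon$, except with probability $\beta/2$. The output that tests best then has $1-F\le\tau+4\epsilon$.

The error vectors of Ref.~\cite{Cramer} are normalized so that the conditional success probability $p_{i+1}/p_i$ equals $(1+\|e_i\|^2)^{-1}$. Thus $F\ge\exp(-\sum_i\|e_i\|^2)$. With the phase chosen so that $\braket\psi\phi\ge0$, we have $\|\ket\phi-\ket\psi\|^2=2(1-\sqrt F)$, and Eq.~(\ref{vector}) follows.

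\subsection{Parent Hamiltonians by doubling}

Let $\hh=\hh_1\otimes\cdots\otimes\hh_n$ be the decomposition into blocks, and view $\hh\otimes\hh$ as two chains placed end to end. Removing its first $j-1$ and last $n-j$ blocks leaves
\begin{equation*}
\mathcal M_j=\hh_j\otimes\cdots\otimes\hh_n\otimes\hh_1\otimes\cdots\otimes\hh_j .
\end{equation*}
A linear map $C_j:\hh_j\to\mathcal M_j$, extended by the identity on the blocks to its left and right, is therefore a map $\hh\to\hh\otimes\hh$. We construct such maps with
\begin{equation}\label{double}
C_j\ket\psi=\ket\psi\otimes\ket\psi,\qquad\|C_j\|\le\mu^{-1/2}.
\end{equation}

\emph{The maps.} At the ends, take the isometries $C_1\ket v=\ket\psi\otimes\ket v$ and $C_n\ket v=\ket v\otimes\ket\psi$. For $1<j<n$, write Eq.~(\ref{mps}) as $\ket\psi=\sum_{a,s,b}M[s]_{ab}\ket{L_a}\ket s\ket{R_b}$, where $M[s]$ is the product of the matrices of block $j$. Let $\mathcal L$ and $\mathcal R$ be the spans of the $\ket{L_a}$ and of the $\ket{R_b}$. By injectivity, the vectors $\sum_{a,b}M[s]_{ab}\ket{L_a}\ket{R_b}$ span all of $\mathcal L\otimes\mathcal R$. Hence, in the Schmidt decomposition
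\begin{equation*}
\ket\psi=\sum_\alpha\sqrt{\lambda_\alpha}\,\ket{u_\alpha}_j\ket{w_\alpha}_{\rm rest},\qquad\lambda_\alpha\ge\mu,
\end{equation*}
the $\ket{w_\alpha}$ form an orthonormal basis of $\mathcal L\otimes\mathcal R$. The vector $\ket\psi\otimes\ket\psi$ lies in $\mathcal L\otimes\mathcal M_j\otimes\mathcal R$, so it can be expanded in the same basis:
\begin{equation*}
\ket\psi\otimes\ket\psi=\sum_\alpha\ket{v_\alpha}_{\mathcal M_j}\ket{w_\alpha}_{\rm rest},\qquad\sum_\alpha\|v_\alpha\|^2=1 .
\end{equation*}
Then $C_j=\sum_\alpha\lambda_\alpha^{-1/2}\ket{v_\alpha}\bra{u_\alpha}$ satisfies Eq.~(\ref{double}), because $\|C_j\|^2\le\sum_\alpha\|v_\alpha\|^2/\lambda_\alpha\le1/\mu$.

\emph{The sum.} The difference $C_j-C_{j+1}$ has the form $\id\otimes T\otimes\id$, with $T$ defined on $\hh_j\otimes\hh_{j+1}$, and it annihilates $\ket\psi$. So $T$ annihilates each Schmidt vector of $\ket\psi$ on these two blocks. Those vectors span the kernel of $h_j$, and therefore $C_j-C_{j+1}=(C_j-C_{j+1})h_j$. For every unit vector $\ket\chi\in\hh$, it follows that
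\begin{align*}
\ket\psi\otimes\ket\chi-\ket\chi\otimes\ket\psi&=(C_1-C_n)\ket\chi\\
&=\sum_{j=1}^{n-1}(C_j-C_{j+1})h_j\ket\chi .
\end{align*}
Taking squared norms and using the Cauchy--Schwarz inequality,
\begin{align*}
2\big(1-|\braket\psi\chi|^2\big)&\le\frac4\mu\Big(\sum_j\|h_j\ket\chi\|\Big)^2\\
&\le\frac{4(n-1)}\mu\bra\chi H\ket\chi .
\end{align*}
This is Eq.~(\ref{gap}). In particular, $\ket\psi$ spans the kernel of $H$. Taking the trace of Eq.~(\ref{gap}) against $\varrho$, and using $\tr[h_j\varrho_j]\le\tr[h_j\tilde\varrho_j]+\epsilon_j$, gives Eq.~(\ref{cert}).

\emph{The alternative constant.} The certificate is already established, but we include the constant of Ref.~\cite{Cramer} by the standard argument \cite{FNW,Cramer}. For $1\le j\le n-2$, let $1-\gamma_j$ be the smallest nonzero eigenvalue of $h_j+h_{j+1}$, with $\gamma_j=0$ if there is none. Put $\gamma_0=\gamma_{n-1}=0$ and $\gamma=\max_j(\gamma_{j-1}+\gamma_j)$. Expanding $(h_j+h_{j+1})^2\ge(1-\gamma_j)(h_j+h_{j+1})$ gives
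\begin{equation*}
h_jh_{j+1}+h_{j+1}h_j\ge-\gamma_j(h_j+h_{j+1}).
\end{equation*}
All other cross terms in $H^2$ are products of commuting projectors, and hence positive semidefinite. Thus $H^2\ge(1-\gamma)H$, so every nonzero eigenvalue of $H$ is at least $1-\gamma$. Since $\ket\psi$ spans the kernel, Eqs.~(\ref{gap}) and (\ref{cert}) hold with $\Delta=1-\gamma$ when $\gamma<1$. This completes the proof of (B).

The inequality $H^2\ge(1-\gamma)H$ does not use injectivity. As observed in Ref.~\cite{Cramer}, it therefore still certifies the weight of $\varrho$ in the ground space when that space is degenerate.

\end{document}
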